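# The Worst-Case Price of Kernel Mean Shrinkage Is Doubly Exponentially Small

Claude

*Autonomous unpublished manuscript*

**Abstract—** Kernel methods usually represent a distribution by the average of $n$ feature vectors. Shrinking this average can lower its risk considerably. Unlike the James–Stein theorem, however, the guarantees for data-driven kernel shrinkage leave room for the risk to grow by a factor $1+O(1/n)$. We determine how small the worst-case relative growth, which we call the *price*, can be made. For $n\ge100$, we construct a spectral filter whose price is at most $2^{-2^{n-9}}$ for every bounded kernel, with no assumption on the distribution. For kernels such as the Gaussian and the Laplace kernel, this filter removes almost all of the risk on diffuse distributions. Conversely, an estimator that saves a fixed fraction of the worst-case risk at even one distribution has price at least $2^{-2^{n+O(\log n)}}$. For the same kernels, we also determine the price of coming within a relative error $\eta$ of oracle shrinkage at all distributions simultaneously. It is $2^{-2^{\Theta(\eta n)}}$, for $\eta$ ranging from order $n^{-1/2}$ to a constant.

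## I. Introduction

Shrinkage estimation goes back to Stein's discovery that, in three or more dimensions, the sample mean of isotropic Gaussian data can be improved at every value of the unknown mean [1], [2]. Muandet et al. [3], [4] asked whether the same effect occurs for the mean of a distribution in a reproducing kernel Hilbert space (RKHS). This *kernel mean* underlies two-sample tests, independence tests and learning on distributions [5]. Its empirical version already attains the minimax rate [6], so the question concerns the exact risk.

Shrinkage does well in experiments, but its guarantees are weaker than Stein's. It was shown in [4] that a suitable shrinkage factor improves on the empirical mean. That factor depends on the unknown distribution, or on a class known to contain it. For a factor estimated from the data, the risk is at most the oracle risk plus $O(n^{-3/2})$ [4]. Utpala and Sriperumbudur [7] reduced this remainder to $O(n^{-2})$ for each fixed distribution, and pointed out that they could not establish an exact improvement in the nonparametric setting. Since the empirical mean has risk of order $1/n$, these bounds allow a relative loss of order $1/n$. Spectral filters have also been studied [4], [8], without a distribution-free improvement guarantee. This leaves the question of whether the remainder can be removed and, if not, how small it can be.

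Classical decision theory answers the first half of the question when discrete distributions are allowed. Empirical frequencies are admissible in binomial and multinomial models [9], [10], and stepwise Bayes arguments extend this to nonparametric models [11]. These arguments are qualitative. They do not say whether a substantial improvement costs a relative loss of $1/n$, of $e^{-n}$, or less. Trading worst-case risk for a local gain is itself a classical theme [12], [13], but we know of no determination of this trade-off for kernel means.

We determine it here. Our estimator averages over subsamples with determinant weights. Such weights are known to give exact expectation formulas in volume-sampled regression [14] and in determinantal averaging [15]. We use them to make the harm done by subsamples of one size cancel against the benefit from the next smaller size.

Our contributions are the following.

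- We give an explicit estimator, computable in $O(n^3)$ arithmetic operations, whose price is doubly exponentially small in $n$ and whose gain can be almost the entire risk (Theorem 1).
- We prove a quantitative admissibility theorem for all bounded kernels. For continuous translation-invariant kernels, it persists when only distributions with smooth densities are allowed (Theorem 2).
- We give an estimator that tracks oracle shrinkage uniformly over all distributions, still at a doubly exponentially small price (Theorem 3).
- We show that the inner exponent is optimal to first order for the first estimator, and up to a constant factor for the second (Theorem 4).

Section II sets up the problem. Section III presents the estimators and their guarantees. Section IV compares them with the optimum and with existing rules, and Section V concludes. The proofs are in the appendices.

### A. Notations

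Boldface letters denote finite vectors and matrices, and $\mathbf 1$ is the all-ones vector. For an index set $I$, $\mathbf K_I$ is the corresponding principal submatrix of $\mathbf K$. The adjugate $\operatorname{adj}(\mathbf K)$ satisfies $\mathbf K\operatorname{adj}(\mathbf K)=\det(\mathbf K)\mathbf I$ and is positive semidefinite whenever $\mathbf K$ is. We write $e_j(\cdot)$ for the $j$-th elementary symmetric polynomial of a list of numbers, or of the eigenvalues of an operator. Thus $e_j(\mathbf K)=\sum_{|I|=j}\det\mathbf K_I$. The symbol $\preceq$ denotes the semidefinite order, $t_+=\max(t,0)$, and $1\{\cdot\}$ is an indicator.

## II. Background

### A. Kernel Mean Estimation

Let $k$ be a measurable kernel on $\mathcal X$ with separable RKHS $\mathcal H$ and feature map $\phi(x)=k(x,\cdot)$. We observe $n\ge2$ independent points $x_1,\dots,x_n$ from an unknown distribution $P$. Write $\phi_i=\phi(x_i)$, let $\mathbf K$ be the Gram matrix, and put $\Phi\mathbf w=\sum_iw_i\phi_i$. The map $\Phi_I$ is defined likewise on a subsample $I$.

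The kernel mean is $\mu=\mathbb E\phi_1$ and the empirical mean is $\hat\mu=\Phi\mathbf 1/n$. An estimator $\tilde\mu$ has risk $R(\tilde\mu,P)=\mathbb E\|\tilde\mu-\mu\|^2$. By Jensen's inequality, randomized estimators need not be considered. The risk of $\hat\mu$ is

$$\Delta=\Delta(P)=\operatorname{tr}(\Sigma)/n,$$

where $\Sigma$ is the covariance operator of $\phi_1$. We also write $m=\|\mu\|^2=\mathbb E\,k(x_1,x_2)$.

Each result states which of the following assumptions it uses. None of them restricts $P$.

**Assumption 1** (boundedness): $k(x,x)\le1$.

**Assumption 2** (normalized and nonnegative): $k(x,x)=1$ and $k(x,x')\ge0$.

**Assumption 3** (spread): for every $j$ and every $\delta>0$, there are $j$ points whose pairwise kernel values are at most $\delta$.

Every bounded kernel satisfies Assumption 1 after scaling, and then $\Delta\le1/n$. The Gaussian, Laplace, Matérn and inverse multiquadric kernels on $\mathbb R^d$ satisfy all three assumptions. So does $k(x,x')=1\{x=x'\}$ on the integers, for which the problem is to estimate a discrete distribution in squared $\ell_2$ loss.

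### B. Shrinkage and Its Price

Among the estimators $(1-\alpha)\hat\mu$ with deterministic $\alpha$, the smallest risk is the *oracle risk* [4]

$$\Delta_*=\Delta-\frac{\Delta^2}{\Delta+m}.\tag{1}$$

It is attained at $\alpha=\Delta/(\Delta+m)$, which depends on $P$. Under Assumption 2, the oracle saves a constant fraction of the risk when $m=O(1/n)$.

We define the **price** of $\tilde\mu$ as the smallest $\varepsilon\ge0$ such that

$$R(\tilde\mu,P)\le(1+\varepsilon)\,\Delta(P)\quad\text{for every }P,$$

and as $\infty$ if there is none. An exact analogue of the James–Stein estimator would have price zero.

We write estimators as $\tilde\mu=\hat\mu-g$. Then

$$D(g)\triangleq R(\tilde\mu,P)-\Delta=\mathbb E\|g\|^2-2\,\mathbb E\langle\hat\mu-\mu,g\rangle,\tag{2}$$

which is a convex function of the correction $g$.

## III. The Proposed Shrinkage Approach

The difficulty in (2) is the linear term. For a general data-dependent $g$, its sign depends on $P$. We look for corrections whose linear term is favorable for every $P$, so that only the quadratic term can do harm.

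For a subsample $I$ of size $j$, define

$$h_I=\frac1j\,\Phi_I\operatorname{adj}(\mathbf K_I)\mathbf 1,\qquad g_j=\binom nj^{-1}\sum_{|I|=j}h_I .$$

Define also

$$v_j=\frac1j\,\mathbb E\big[\mathbf 1^T\operatorname{adj}(\mathbf K_{[j]})\mathbf 1\big]\ge0,$$

where $\mathbf K_{[j]}$ is the Gram matrix of $j$ independent points from $P$. Lemma 1 in Appendix A shows that

$$\mathbb E\langle\hat\mu-\mu,g_j\rangle=\frac{v_{j+1}}n,\qquad \mathbb E\|g_j\|^2\le\frac{v_j}j,\qquad v_2=n\Delta.\tag{3}$$

Thus the correction $c\,g_j$ earns a multiple of $c\,v_{j+1}$ and costs at most a multiple of $c^2v_j$. The cost can be paid by $g_{j-1}$ with a coefficient proportional to $c^2$. Its cost can in turn be paid by $g_{j-2}$ with a coefficient proportional to $c^4$, and so on.

Accordingly, fix an integer $2\le J\le n$ and numbers $\theta,z\in(0,1)$ and $a>0$. Set

$$c_j=\frac Jn\,a\,\theta^{J-j}z^{2^{J-j}}\quad(1\le j\le J),\qquad g^{\rm det}=\sum_{j=2}^Jc_jg_j,\qquad \tilde\mu^{\rm det}=\hat\mu-g^{\rm det}.\tag{4}$$

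We use two choices of the parameters.

- **Design I:** any $J$, with $\theta=z=1/2$ and $a=1/4$.
- **Design II:** $J=n\ge100$, with $\theta=3/4$, $z=2^{-1/256}$, and $a$ chosen so that $\sum_{j=2}^nc_j=1$.

### A. Interpretation of the Proposed Estimator

When $\mathbf K_I$ is invertible, $h_I$ is a positive multiple of the point nearest to the origin in the affine hull of $\{\phi_i:i\in I\}$. This point is the component of the subsample mean in the null space of the subsample covariance. Each subsample therefore shrinks only in a direction in which it shows no variation.

The average over subsamples is a spectral filter. Let $\mathbf K=\mathbf U\operatorname{diag}(\sigma_1,\dots,\sigma_n)\mathbf U^T$. The matrices $\operatorname{adj}(\mathbf K_I)$ with $|I|=j$, padded with zeros, sum to the gradient of $e_j(\mathbf K)$. Hence

$$\tilde\mu^{\rm det}=\frac1n\Phi\,\mathbf U\operatorname{diag}(F_1,\dots,F_n)\mathbf U^T\mathbf 1,\qquad F_l=1-\sum_{j=2}^Jc_j\frac{e_{j-1}(\boldsymbol\sigma_{-l})}{\binom{n-1}{j-1}},\tag{5}$$

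where $\boldsymbol\sigma_{-l}$ omits $\sigma_l$. Directions with smaller eigenvalues receive smaller coefficients $F_l$.

### B. Risk of the Proposed Estimator

**Theorem 1.** *Under Assumption 1, the following hold for every $P$.*

*(a) With Design I,*

$$R(\tilde\mu^{\rm det},P)\le\big(1+2^{-2^{J-1}}\big)\Delta-\frac{J}{4n^2}\,v_{J+1},\qquad v_{J+1}=J!\,e_J(\Sigma).\tag{6}$$

*Under Assumption 2, $v_{J+1}\ge1-\binom{J+1}2m$.*

*(b) With Design II, $R(\tilde\mu^{\rm det},P)\le\big(1+2^{-2^{n-9}}\big)\Delta$. Under Assumption 2 and for fixed $n$, we have $R(\tilde\mu^{\rm det},P)\to0$ and $\Delta\to1/n$ as $m\to0$.*

*Proof:* See Appendix B.

**Remark 1.** A small price gives strict improvement outside a correspondingly small set of distributions. Suppose that $\hat\mu-g$ has price at most $\varepsilon\in(0,1)$. Put $\omega=\sqrt\varepsilon$ and $g'=(1-\omega)g+\omega^2\hat\mu$. Since $D(\omega\hat\mu)\le\omega^2-2\omega\Delta$, convexity gives

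$$D(g')\le(1-\omega)D(g)+\varepsilon(\omega-2\Delta)\le\varepsilon(\omega-\Delta).$$

Hence $\hat\mu-g'$ keeps essentially all of the gain, and it is strictly better than $\hat\mu$ whenever $\Delta>\sqrt\varepsilon$. For Design II, this covers every $P$ with $\Delta>2^{-2^{n-10}}$.

### C. The Converse

The next theorem shows that each additional distinct sample point allows at most one more square root. This is the rate that (4) achieves.

**Theorem 2.** *Let Assumption 1 hold and let $0\le\varepsilon<1$.*

*(a) Suppose that $R(\tilde\mu,P)\le\Delta(P)+\varepsilon$ for every finitely supported $P$. Then, on every sample with at most $j$ distinct points,*

$$\|\tilde\mu-\hat\mu\|\le9n^{2n}\,\varepsilon^{2^{-j}}.\tag{7}$$

*(b) Let $k$ be continuous and translation invariant on $\mathbb R^d$. If the risk bound is assumed only for finite mixtures of nondegenerate spherical Gaussians, then (7) holds with $j=n$ for Lebesgue-almost every sample.*

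*Proof:* See Appendix C.

The case $\varepsilon=0$ of part (a) is the classical admissibility phenomenon [9]–[11], and our proof is a quantitative form of the stepwise Bayes argument. Part (b) shows that excluding discrete distributions does not restore an exact Stein effect.

### D. Tracking the Oracle

Theorem 1 guarantees a large gain only when $m$ is very small. To follow the oracle at every $P$, we add a James–Stein-type correction and use $g^{\rm det}$ to absorb its harm.

For $\lambda>0$, define

$$\beta=\Phi(\mathbf K+\lambda\mathbf I)^{-1}\mathbf 1,\qquad u=\min_{\mathbf r\ge0}\Big\{\|\mathbf 1-\mathbf r\|^2+\frac1\lambda\mathbf r^T\mathbf K\mathbf r\Big\}.\tag{8}$$

The program for $u$ is a squared-slack relative of the one-class support vector machine [16]. Its value is small compared with $n$ only if most of the sample is diffuse, and it changes by at most one when a point is removed. With $\tau=n/50$, let

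$$\psi(t)=\frac1t\,e^{-(t-\tau)_+/\lambda}\,1\{t\le2\tau\}.$$

The adaptive estimator is

$$\tilde\mu^{\rm ad}=\hat\mu-\Big(1-\frac1\lambda\Big)\psi(u)\beta-\frac1\lambda\,g^{\rm det},\tag{9}$$

where $g^{\rm det}$ uses Design I with $J=\lfloor n/(200\lambda)\rfloor-1$.

**Theorem 3.** *Let Assumption 2 hold, let $n\ge4\cdot10^6$ and $240/\sqrt n\le\eta\le1$, and set $\lambda=120/\eta$. Then, for every $P$,*

$$R(\tilde\mu^{\rm ad},P)\le\min\Big\{\Delta_*+\eta\Delta,\ \ \big(1+2^{-2^{\eta n/30000}}\big)\Delta\Big\}.$$

*Proof:* See Appendix D.

We have not optimized the numerical constants in this theorem.

### E. Summary of the Proposed Estimators

1. Form $\mathbf K$ and compute its eigendecomposition.
2. Compute the coefficients (4) and apply the filter (5). This gives $\tilde\mu^{\rm det}$.
3. For the adaptive estimator, also compute $\beta$ and $u$ from (8) and return (9).

### F. Computational Complexity

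The eigendecomposition takes $O(n^3)$ operations. For each $l$, the usual recursion gives all the polynomials $e_{j-1}(\boldsymbol\sigma_{-l})$ in $O(nJ)$ operations, so no subsamples are enumerated. The adaptive estimator also solves one strictly convex quadratic program in $n$ variables. All guarantees refer to exact arithmetic.

## IV. Performance Evaluation

The comparisons in this section are analytical, and Assumptions 1–3 are in force.

### A. Comparison With the Best Possible Price

Let $\varepsilon^{\rm gain}_n(\kappa)$ be the infimum of the price over estimators that satisfy $R\le\Delta-\kappa/n$ for *some* $P$. Here $1/n$ is the worst-case risk of $\hat\mu$. Let $\varepsilon^{\rm or}_n(\eta)$ be the infimum over estimators that satisfy $R\le\Delta_*+\eta\Delta$ for *every* $P$.

**Theorem 4.** *(a) For $n\ge100$ and $0<\kappa<1$,*

$$n-9\le\log_2\log_2\frac1{\varepsilon^{\rm gain}_n(\kappa)}\le n+\log_2\log_2\frac{18\,n^{2n+1}}\kappa .$$

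*(b) For $n\ge4\cdot10^6$ and $240/\sqrt n\le\eta\le1/2$,*

$$\frac{\eta n}{30000}\le\log_2\log_2\frac1{\varepsilon^{\rm or}_n(\eta)}\le5\eta n .$$

*Proof:* See Appendix E.

By part (a), saving one percent of the worst-case risk and saving 99 percent of it have the same inner exponent, $n+O(\log n)$.

### B. Comparison With Existing Estimators

A fixed shrinkage factor $\alpha>0$ has infinite price, because it is biased at point masses, where $\Delta=0$.

The data-driven rule analyzed in [4], [7] uses $\hat\alpha=\hat\Delta/(\hat\Delta+\|\hat\mu\|^2)$, where $\hat\Delta$ is the unbiased estimator of $\Delta$. Its polynomial price is not an artifact of the analysis. To see this, let $P=(1-p)\delta_x+p\delta_{x'}$ with $k(x,x')=0$, so that $\Delta=2p(1-p)/n$. The point $x'$ appears exactly once with probability $np(1-p)^{n-1}$. On that event, $\hat\Delta=2/n^2$ and $\hat\alpha\ge2/(n^2+2)$. Keeping only this event gives

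$$\liminf_{p\to0}\frac R\Delta\ge\frac{(1+(n-1)\hat\alpha)^2+(1-\hat\alpha)^2}2\ge1+\frac{2(n-2)}{n^2+2}.$$

By continuity, the same bound on the price holds when $k(x,x')$ can only be made arbitrarily small.

| Estimator | Price | Gain guarantee |
|---|---|---|
| Fixed $\alpha$ [4] | $\infty$ | improvement on a known class |
| Plug-in $\hat\alpha$ [4], [7] | at least $2(n-2)/(n^2+2)$ | $\Delta_*+O(n^{-2})$ for fixed $P$ |
| Design II | at most $2^{-2^{n-9}}$ | $R/\Delta\to0$ as $m\to0$ |
| Adaptive rule (9) | $2^{-2^{\Theta(\eta n)}}$ | $\Delta_*+\eta\Delta$ for all $P$ |

Theorem 1 is informative even for small samples. Take $n=J=10$ in Design I, with $k(x,x')=e^{-\|x-x'\|^2/2}$ on $\mathbb R^{20}$. For standard Gaussian data, $m=3^{-10}$, and (6) guarantees a risk reduction of more than 24 percent. For no distribution does the risk grow by more than a factor $1+2^{-512}$.

## V. Conclusion

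The remainder in distribution-free guarantees for kernel mean shrinkage cannot be removed, but it can be made doubly exponentially small in the sample size. The least price of a substantial gain is $2^{-2^{n+O(\log n)}}$, and an explicit spectral filter attains this order. The least price of tracking the oracle within a relative error $\eta$ is $2^{-2^{\Theta(\eta n)}}$. We have not determined the constant in the latter exponent, and our oracle result covers only nonnegative normalized kernels and shrinkage toward zero.

## Appendix A: Mathematical Tools

**Lemma 1.** *Under Assumption 1, the relations (3) hold, and $v_{j+1}=j!\,e_j(\Sigma)$.*

*Proof.* Let $x_0$ be an additional independent point, let $|I|=j$, and put $\mathbf k=(k(x_0,x_i))_{i\in I}$. For $i\in I$,

$$\langle\phi_i,jh_I\rangle=\det\mathbf K_I,\qquad\langle\phi_0,jh_I\rangle=\mathbf k^T\operatorname{adj}(\mathbf K_I)\mathbf 1 .$$

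Row $0$ of $\operatorname{adj}(\mathbf K_{\{0\}\cup I})$ equals $\big(\det\mathbf K_I,\,-\mathbf k^T\operatorname{adj}(\mathbf K_I)\big)$. This is the block inversion formula for invertible matrices, and it extends to all matrices by continuity. Therefore

$$\langle\phi_i-\phi_0,jh_I\rangle=\big(\operatorname{adj}(\mathbf K_{\{0\}\cup I})\mathbf 1\big)_0 .$$

By exchangeability, all $j+1$ entries of the vector on the right have the same expectation, which is $v_{j+1}$. Since $x_0$ is independent of $h_I$, we obtain $\mathbb E\langle\phi_i-\mu,h_I\rangle=v_{j+1}/j$ for $i\in I$. For $i\notin I$, this expectation is zero. Averaging over $i$ and $I$ proves the first relation in (3).

Next, $\|jh_I\|^2=\det(\mathbf K_I)\,\mathbf 1^T\operatorname{adj}(\mathbf K_I)\mathbf 1$, and $\det\mathbf K_I\le1$ by Hadamard's inequality. Jensen's inequality gives $\mathbb E\|g_j\|^2\le\mathbb E\|h_I\|^2\le v_j/j$.

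Finally, for any Gram matrix $\mathbf G$,

$$\mathbf 1^T\operatorname{adj}(\mathbf G)\mathbf 1=-\det\begin{pmatrix}\mathbf G&\mathbf 1\\\mathbf 1^T&0\end{pmatrix}.$$

This is unchanged when a matrix $\mathbf w\mathbf 1^T+\mathbf 1\mathbf w^T$ is added to $\mathbf G$. We may therefore center the features when computing $v_{j+1}$. Each off-diagonal cofactor is then linear in one of the centered features and has mean zero. Each of the $j+1$ diagonal cofactors is the Gram determinant of $j$ independent centered features. By the Cauchy–Binet formula in an eigenbasis of $\Sigma$, its mean is $j!\,e_j(\Sigma)$. In particular, $v_2=\operatorname{tr}\Sigma=n\Delta$. ∎

**Lemma 2.** *Let Assumption 2 hold. For any $N\ge2$ points, let $u$ and $\mathbf r$ be the value and the minimizer of the program in (8). Let $u_{-i}$ be the value after deleting point $i$. Put $M=\sum_i\phi_i\otimes\phi_i$ and $M_r=\sum_ir_i\,\phi_i\otimes\phi_i$. Then:*

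*(i) $N/(\lambda+1)\le u\le\min\{N,\ \mathbf 1^T\mathbf K\mathbf 1/\lambda\}$;*

*(ii) $0\le u-u_{-i}\le1$ and $\sum_i(u-u_{-i})^2\le2u$;*

*(iii) $0\preceq M_r\preceq M$, $\operatorname{tr}M_r=N-u$ and $\operatorname{tr}M_r^2\le\lambda u$.*

*Proof.* The upper bounds in (i) come from the feasible points $\mathbf 0$ and $\mathbf 1$. The lower bound follows from $\mathbf r^T\mathbf K\mathbf r\ge\|\mathbf r\|^2$ and coordinatewise minimization.

Let $w=\Phi\mathbf r/\lambda$. The optimality conditions read $r_i=(1-\langle\phi_i,w\rangle)_+$, so $r_i\in[0,1]$. They also give

$$\lambda\|w\|^2=\sum_ir_i(1-r_i),\qquad u=\sum_i(1-r_i).\tag{10}$$

Since $0\le K_{il}\le1$, we have $\operatorname{tr}M_r^2=\sum_{i,l}r_ir_lK_{il}^2\le\mathbf r^T\mathbf K\mathbf r\le\lambda u$. This proves (iii).

Deleting a coordinate of $\mathbf r$ removes only nonnegative terms from the objective, so $u_{-i}\le u$. For the other direction, use the inequality $\|y\|^2/\lambda\ge2\langle y,w\rangle-\lambda\|w\|^2$, valid for all $y\in\mathcal H$. It gives

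$$u_{-i}\ge\sum_{l\ne i}\min_{\rho\ge0}\big\{(1-\rho)^2+2\rho\langle\phi_l,w\rangle\big\}-\lambda\|w\|^2=\sum_{l\ne i}(1-r_l^2)-\lambda\|w\|^2 .$$

By (10), the right side equals $u-(1-r_i^2)$. Thus $u-u_{-i}\le\min\{1,2(1-r_i)\}$, and (ii) follows from (10). ∎

**Lemma 3.** *Let Assumption 2 hold and let $\lambda\ge1$. If $u$ is computed from $N=n+1$ independent points and $1\le j\le n/\lambda$, then $\mathbb P(u\le N/20)\le e^{2j}v_j$.*

*Proof.* Suppose that $u\le N/20$, and let $C=M_r/(N-u)$. By Lemma 2(iii), $\operatorname{tr}C=1$ and

$$\operatorname{tr}C^2\le\frac{\lambda u}{(N-u)^2}\le\frac\lambda{16n}.$$

The eigenvalues of $C$ that are at most $\lambda/(4n)$ therefore have total mass at least $3/4$.

The number $j!\,e_j(C)$ is the probability that $j$ indices, drawn independently with probabilities equal to the eigenvalues, are distinct. At each draw, the unused indices have mass at least $3/4-j\lambda/(4n)\ge1/2$. Hence $j!\,e_j(C)\ge2^{-j}$. Since $e_j(\mathbf K)=e_j(M)\ge e_j(M_r)$,

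$$\binom Nj^{-1}\sum_{|I|=j}\det\mathbf K_I\ge\Big(\frac{N-u}{2N}\Big)^j\ge e^{-j}.$$

Taking expectations gives $\mathbb E\det\mathbf K_{[j]}\ge e^{-j}\,\mathbb P(u\le N/20)$.

For an invertible Gram matrix $\mathbf G$ with $G_{11}=1$, the Cauchy–Schwarz inequality gives $\mathbf 1^T\mathbf G^{-1}\mathbf 1\ge1$. Hence $\mathbf 1^T\operatorname{adj}(\mathbf G)\mathbf 1\ge\det\mathbf G$, which also holds when $\mathbf G$ is singular. Thus $jv_j\ge\mathbb E\det\mathbf K_{[j]}$, and $j\le e^j$ completes the proof. ∎

## Appendix B: Proof of Theorem 1

Let $Z=\sum_{j=2}^JJ\theta^{J-j}/j$, and suppose for the moment that

$$aZ\le2\theta.\tag{11}$$

The weights $\pi_j=J\theta^{J-j}/(jZ)$, $2\le j\le J$, sum to one. By (4) and (11),

$$\frac{c_j^2}{j\pi_j}=\frac J{n^2}\,a^2Z\,\theta^{J-j}z^{2^{J-j+1}}\le\frac2n\,c_{j-1}.$$

By convexity, $\|g^{\rm det}\|^2\le\sum_jc_j^2\|g_j\|^2/\pi_j$. Substituting (3) into (2) now gives a telescoping sum:

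$$D(g^{\rm det})\le\frac2n\sum_{j=2}^J\big(c_{j-1}v_j-c_jv_{j+1}\big)=2c_1\Delta-\frac{2c_J}n\,v_{J+1}.\tag{12}$$

To verify (11), we use $J/(J-i)\le i+1$ for $0\le i\le J-1$.

*Design I.* Here $Z\le\sum_{i\ge0}(i+1)2^{-i}=4$, so (11) holds. Also $2c_1\le2^{-2^{J-1}}$ and $c_J=J/(8n)$. Together with Lemma 1, this proves (6).

Under Assumption 2, $\operatorname{tr}\Sigma=1-m$ and $\operatorname{tr}\Sigma^2\le\mathbb E\,k(x_1,x_2)^2\le m$. Expanding $(\operatorname{tr}\Sigma)^J$ and bounding the terms with a repeated index gives

$$J!\,e_J(\Sigma)\ge(1-m)^J-\binom J2m\ge1-\binom{J+1}2m .$$

*Design II.* Since $n/(n-i)=1+i/(n-i)\le1+i(i+1)/n$, we have $Z\le4+96/n\le5$. Keeping the first nine terms of the normalizing sum,

$$\frac1a\ge\sum_{i=0}^8\Big(\frac34\Big)^i\big(1-2^{i-8}\ln2\big)\ge3.69-0.21>3.4 .$$

Thus $aZ\le3/2=2\theta$, and (12) bounds the price by $2c_1\le2^{-2^{n-9}}$.

Finally, $\tilde\mu^{\rm det}=\Phi\mathbf w(\mathbf K)$ for a polynomial map $\mathbf w$. When $\mathbf K=\mathbf I$, every $g_j$ equals $\hat\mu$. Since $\sum_{j\ge2}c_j=1$, this gives $\mathbf w(\mathbf I)=\mathbf 0$. Under Assumption 2, $m\to0$ implies $\mathbf K\to\mathbf I$ in probability. By bounded convergence, $R\le2\,\mathbb E[\mathbf w^T\mathbf K\mathbf w]+2m\to0$, while $\Delta=(1-m)/n\to1/n$. ∎

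## Appendix C: Proof of Theorem 2

*(a)* It suffices to treat $\varepsilon>0$ and $j\le n$. Put $g=\hat\mu-\tilde\mu$ and $A=9n^{2n}$. We use induction on $j$. For $j=1$, a point mass gives $\|g\|^2\le\varepsilon$.

Let $j\ge2$, fix distinct points $y_1,\dots,y_j$, and set $t=\varepsilon^{2^{-j}}<1$. Draw the probabilities of these points from the Dirichlet$(t,\dots,t)$ prior. Write $(t)_l=t(t+1)\cdots(t+l-1)$, with $(t)_0=1$. A sample sequence $\mathbf x$ with counts $n_1,\dots,n_j$ has marginal probability $w(\mathbf x)/(jt)_n$, where $w(\mathbf x)=\prod_l(t)_{n_l}$. If $\mathbf x$ contains exactly $i$ distinct points, then

$$t^i\le w(\mathbf x)\le n!\,t^i .$$

The posterior mean of $\mu$ is $\big(n\hat\mu+t\sum_l\phi(y_l)\big)/(n+jt)$. It lies within $2jt/n\le2t$ of $\hat\mu$. Averaging the inequality $D(g)\le\varepsilon$ over the prior therefore yields

$$\sum_{\mathbf x}w(\mathbf x)\big(\|g(\mathbf x)\|^2-4t\|g(\mathbf x)\|\big)\le\varepsilon\,(jt)_n\le n^{2n}t^{j+2}.\tag{13}$$

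The last step uses $(jt)_n\le nt(2n)^{n-1}\le n^{2n}t$ and $\varepsilon=t^{2^j}\le t^{j+1}$.

If $\mathbf x$ has $i<j$ distinct points, the induction hypothesis gives $\|g(\mathbf x)\|\le At^{2^{j-i}}\le At^{j-i+1}$. Its term in (13) is then at least $-4A\,n!\,t^{j+2}$.

If $\mathbf x$ has $j$ distinct points, completing the square shows that its term is at least

$$t^j\big(\|g(\mathbf x)\|-2t\big)^2-4\,n!\,t^{j+2}.$$

There are at most $n^n$ sequences, and $n!\le n^n$. Hence every sequence with $j$ distinct points satisfies

$$\big(\|g(\mathbf x)\|-2t\big)^2\le(4A+1)n^{2n}t^2\le45\,n^{4n}t^2 .$$

It follows that $\|g(\mathbf x)\|\le(2+7n^{2n})t\le At$, which completes the induction.

*(b)* For $\nu>0$, define

$$\tilde\mu_\nu(x_1,\dots,x_n)=\mathbb E_\xi\,\tilde\mu(x_1+\nu\xi_1,\dots,x_n+\nu\xi_n),$$

where the $\xi_i$ are independent standard Gaussian vectors. The expectation exists because $\tilde\mu$ has finite risk at every Gaussian mixture under consideration.

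For a finitely supported $P$, put $P_\nu=P*\mathcal N(0,\nu^2\mathbf I)$. By translation invariance, the kernel means of $P$ and $P_\nu$ differ by at most $\rho_\nu=\mathbb E\|\phi(\nu\xi_1)-\phi(0)\|$, which tends to zero with $\nu$. Consequently $\Delta(P_\nu)\le\Delta(P)+2\rho_\nu$, and Jensen's inequality gives

$$\sqrt{R(\tilde\mu_\nu,P)}\le\sqrt{R(\tilde\mu,P_\nu)}+\rho_\nu .$$

Thus $\tilde\mu_\nu$ satisfies the hypothesis of part (a) with $\varepsilon+o(1)$, uniformly in $P$. Since $\tilde\mu$ is Bochner integrable against a Gaussian density, $\tilde\mu_\nu\to\tilde\mu$ at every Lebesgue point. Letting $\nu\to0$ in (7) proves the claim. ∎

## Appendix D: Proof of Theorem 3

The hypotheses give $120\le\lambda\le\sqrt n/2$ and $n/(200\lambda)\ge20$. Write $g^0=\psi(u)\beta$.

*Step 1: a leave-one-out formula.* Draw $N=n+1$ independent points. From now on, $\mathbf K$, $u$, $\beta$, $M$ and $s=\sum_i\phi_i$ refer to all $N$ points, and the subscript $-i$ refers to the $n$ points other than $x_i$. Put $\psi_i=\psi(u_{-i})$. By exchangeability, $D(g^0)=\mathbb EW$, where

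$$W=\frac1N\sum_{i=1}^N\Big(\psi_i^2\|\beta_{-i}\|^2-2\psi_i\langle\hat\mu_{-i}-\phi_i,\beta_{-i}\rangle\Big).$$

We bound $W$ for every configuration of the points.

We have $\beta=(M+\lambda)^{-1}s$. Let $f_i=\langle\phi_i,\beta\rangle$ and $q=\langle s,\beta\rangle$. The number $q=\mathbf 1^T\mathbf K(\mathbf K+\lambda\mathbf I)^{-1}\mathbf 1$ is the value of the program in (8) without its constraint. Hence

$$\sum_if_i=q=\|\mathbf f\|^2+\lambda\|\beta\|^2\le u.\tag{14}$$

The same relation for the reduced sample gives $\|\beta_{-i}\|^2\le u_{-i}/\lambda$. Since $\psi(t)\le1/t$, it follows that $\psi_i^2\|\beta_{-i}\|^2\le\psi_i/\lambda$.

Define $y_i\in[0,1]$ by $\langle\phi_i,(M_{-i}+\lambda)^{-1}\phi_i\rangle=(1-y_i)/\lambda$. From $(M_{-i}+\lambda)\beta=s_{-i}+(1-f_i)\phi_i$, we obtain

$$\langle\phi_i,\beta_{-i}\rangle=f_i-(1-f_i)(1-y_i)/\lambda .$$

Also, $\langle s_{-i},\beta_{-i}\rangle$ is the maximum over $w\in\mathcal H$ of $2\langle s_{-i},w\rangle-\langle w,(M_{-i}+\lambda)w\rangle$. Taking $w=\beta$ shows that it is at least $q-2f_i$. Combining these facts,

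$$W\le-\frac1N\sum_i\psi_i\Big(\frac1\lambda+2b_i\Big),\qquad b_i=\frac qn-\Big(1+\frac2n\Big)f_i-\frac{y_i+(1-y_i)f_i}\lambda.\tag{15}$$

*Step 2: the error terms.* By $M_{-i}\preceq M$ and Lemma 2(iii),

$$\sum_i\frac{1-y_i}\lambda\ge\operatorname{tr}\big[M(M+\lambda)^{-1}\big]\ge\operatorname{tr}\big[M_r(M_r+\lambda)^{-1}\big]\ge\frac{\operatorname{tr}M_r}\lambda-\frac{\operatorname{tr}M_r^2}{\lambda^2}\ge\frac{N-2u}\lambda .$$

Hence $\|\mathbf y\|^2\le\sum_iy_i\le2u$. Using (14), the Cauchy–Schwarz inequality and $u\le N$, we get

$$\sum_ib_i\ge-\frac un-\frac{(3+\sqrt2)u}\lambda\ge-\frac{5u}\lambda,\qquad\|\mathbf b\|\le\Big(2+\frac3n+\frac{1+\sqrt2}\lambda\Big)\sqrt u\le2.1\sqrt u.\tag{16}$$

*Step 3: three cases.* Suppose first that $u\le2\tau$. By Lemma 2, $\lambda\le n/(\lambda+1)\le u_{-i}\le u$. On $[u_{-i},u]$, the function $-\ln\psi$ is increasing with slope at most $2/\lambda$. Therefore $\psi_i=\psi(u)(1+d_i)$ with

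$$0\le d_i\le2.1\,(u-u_{-i})/\lambda .$$

Lemma 2(ii) gives $\|\mathbf d\|\le3\sqrt u/\lambda$. By (15) and (16),

$$W\le-\frac{\psi(u)}N\Big(\frac N\lambda-\frac{10u}\lambda-2\|\mathbf b\|\|\mathbf d\|\Big)\le-\frac{\psi(u)}\lambda\Big(1-\frac{23u}N\Big)\le0 .$$

In particular, $W\le-1/(\lambda u)+23/(\lambda N)$ when $u\le\tau$.

Suppose next that $2\tau<u\le2\tau+1$. Then $u\le N/20$, and $u_{-i}>2\tau-1$ for every $i$. By (15) and (16),

$$W\le\frac{2\|\mathbf b\|}{\sqrt N}\max_i\psi_i\le\frac{e^{-(\tau-1)/\lambda}}{2\tau-1}\le\frac{26}n\,e^{-\tau/\lambda}.$$

Finally, if $u>2\tau+1$, then every $\psi_i$ vanishes and $W=0$.

When $u>\tau$, we have $50/(\lambda n)-1/(\lambda u)>0$. All three cases are therefore covered by

$$W\le\min\Big\{0,\ \frac{50}{\lambda n}-\frac1{\lambda u}\Big\}+\frac{26}n\,e^{-\tau/\lambda}\,1\{u\le N/20\}.\tag{17}$$

*Step 4: absorbing the cutoff.* We have $2(J+1)\le\tau/(2\lambda)$ and $\tau/(2\lambda)\ge\sqrt n/50$. By Lemma 3, the last term of (17) has expectation at most

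$$\frac{26}n\,e^{-\sqrt n/50}\,v_{J+1}\le n^{-5/2}\,v_{J+1}\le\frac J{4\lambda n^2}\,v_{J+1}.$$

The first inequality holds for $n\ge4\cdot10^6$. The second uses $J\ge2$ and $\lambda\le\sqrt n/2$. The resulting bound is cancelled by the negative term of (6), which enters (9) with weight $1/\lambda$.

By Lemma 2(i) and Jensen's inequality,

$$\mathbb E\frac1{\lambda u}\ge\frac1{\mathbb E[\mathbf 1^T\mathbf K\mathbf 1]}=\frac1{N(1+nm)} .$$

Convexity of $D$ now gives

$$R(\tilde\mu^{\rm ad},P)-\Delta\le\Big(1-\frac1\lambda\Big)\min\Big\{0,\ \frac{50}{\lambda n}-\frac1{N(1+nm)}\Big\}+\frac{2^{-2^{J-1}}}\lambda\,\Delta.\tag{18}$$

The bound on the price follows, because

$$J-1\ge\frac n{200\lambda}-3\ge\frac n{250\lambda}=\frac{\eta n}{30000}.$$

*Step 5: comparison with the oracle.* Since $\Delta=(1-m)/n$, equation (1) gives

$$\Delta-\Delta_*=\frac{(1-m)^2}{n(1+(n-1)m)}\le\frac1{n(1+nm)}.$$

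Adding this to (18),

$$R(\tilde\mu^{\rm ad},P)-\Delta_*\le\Big(\frac1n-\frac{1-1/\lambda}N\Big)+\frac{51}{\lambda n}\le\frac{53}{\lambda n}.$$

If $m\le1/2$, then $\Delta\ge1/(2n)$, and this is at most $106\Delta/\lambda\le\eta\Delta$. If $m>1/2$, then $\Delta-\Delta_*\le\Delta^2/m\le\Delta/n$, while (18) gives $R-\Delta\le\Delta/\lambda$. The sum is again at most $\eta\Delta$. ∎

## Appendix E: Proof of Theorem 4

Assumption 3 provides distributions with arbitrarily small $m$, namely uniform distributions on many nearly orthogonal points. The left inequalities therefore follow from Theorems 1(b) and 3.

For the right inequalities, consider an estimator with price $\varepsilon<1$. Since $\Delta\le1$, Theorem 2(a) applies. If samples from $P$ have at most $j$ distinct points, then (2) and the Cauchy–Schwarz inequality give

$$\Delta-R\le18\,n^{2n}\,\varepsilon^{2^{-j}}\sqrt\Delta.\tag{19}$$

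*(a)* Take $j=n$, which is valid for every $P$. If $\Delta-R\ge\kappa/n$, then (19) gives $\varepsilon^{2^{-n}}\ge\kappa/(18n^{2n+1})$. Taking logarithms twice proves the claim.

*(b)* Let $j=\lceil4\eta n\rceil+1$. Let $P$ be uniform on $j$ points, and let their pairwise kernel values tend to zero. Then $m\to1/j$, and

$$\Delta\to\frac{j-1}{jn}\ge\frac1{2n},\qquad\frac{\Delta-\Delta_*}\Delta\to\frac{j-1}{j-1+n}\ge\frac{4\eta}{1+4\eta}\ge\frac{4\eta}3 .$$

The oracle requirement thus forces $\Delta-R\ge(\eta/3-o(1))\Delta$. By (19),

$$\varepsilon^{2^{-j}}\ge\frac{\eta}{54\sqrt{2n}\,n^{2n}}\ge n^{-2n-1}.$$

Consequently,

$$\log_2\log_2(1/\varepsilon)\le4\eta n+2+\log_2\big((2n+1)\log_2n\big)\le5\eta n,$$

where the last step uses $\eta n\ge240\sqrt n$. ∎
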